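# Misspecified Gaussian Latent Factor Models and a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-overlapping Gaussian latent factor models have been reported to benefit from dimensionality and to give good covariance estimates on data they do not describe exactly. We determine how far such estimates can be improved. Given $n$ samples of an arbitrary centered Gaussian in $p$ dimensions, we measure the regret per variable, in test log-likelihood, against the best non-overlapping model with $m$ factors.

Suppose that $n\to\infty$, $n\le p/m$ and $m=p^{o(1)}$. For estimators that return an $m$-factor covariance matrix, the minimax regret is $(1+o(1))r$, where $2r-1+e^{-2r}=2\log p/n$. The regret therefore grows with $p$, even for one factor. The hard examples contain nearly collinear variables, and this is necessary: with correlations bounded away from $\pm1$, we prove a bound free of $p$. If the predictor may be a mixture of Gaussians, the dependence on $p$ disappears for all covariances. For $p\ge mn$ and $m,n\to\infty$, the minimax regret is then $(1+o(1))\log m/n$. Our estimators are not claimed to be computationally efficient.

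## 1 Introduction

With few samples and many variables, a covariance matrix can only be estimated by imposing structure, and that structure is rarely exactly right. Ver Steeg and Galstyan [1] proposed non-overlapping Gaussian latent factor (NGLF) models, in which each observed variable has one latent parent. Their lower bound for structure recovery decreases as variables are added. They also fitted these models to stock returns, which need not follow an NGLF model, and obtained better test likelihood than competing estimators. No guarantee accompanies this second use, in [1] or in its later version [2].

Does the blessing of dimensionality survive when the model is wrong? We show that the answer depends on what the learner must return.

1. **No curse for mixtures** For $p\ge mn$ and $m,n\to\infty$, no method has worst-case regret below $(1-o(1))\log m/n$ per variable, even on NGLF data. A mixture of Gaussians matches this bound on all centered Gaussian data.

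2. **A curse for factor models** Every estimator that returns a diagonal plus rank $m$ covariance has worst-case regret tending to infinity when $p$ grows with $m$ and $n$ fixed. This covers the method of [1], factor analysis and probabilistic PCA. We find the exact leading term when $n\to\infty$, $n\le p/m$ and $m=p^{o(1)}$.

3. **The source of the curse** Suppose all squared correlations are at most $1-1/S$. Then an NGLF estimate achieves regret $\epsilon\le1$ from $O(\epsilon^{-2}\log(m\log(4S)/\epsilon))$ samples, whatever $p$ is. The doubly logarithmic dependence on $S$ cannot be removed.

## 2 The regret of unrestricted predictors

We observe $n$ independent samples of $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is any positive definite $p\times p$ matrix. Logarithms are natural, and $\|Y\|$ denotes the standard deviation of a random variable $Y$. Write
$$\ell(\Sigma,\Gamma)=\tfrac12\left[\log\det\Gamma+\operatorname{tr}(\Gamma^{-1}\Sigma)-p\right],\qquad D(\Sigma\|\Gamma)=\ell(\Sigma,\Gamma)-\tfrac12\log\det\Sigma .$$
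Up to a constant, $\ell$ is the expected negative log-likelihood of $\mathcal N(0,\Gamma)$ on test data. The quantity $D$ is the Kullback-Leibler divergence.

**Definition** The class $\mathcal F_m$ consists of the positive definite matrices $\Psi+LL^\top$, with $\Psi$ diagonal and non-negative and $L\in\mathbb R^{p\times m}$. The NGLF class $\mathcal N_m\subseteq\mathcal F_m$ also requires at most one nonzero entry in each row of $L$.

A matrix in $\mathcal N_m$ splits the variables into at most $m$ blocks, each with covariance $\lambda\lambda^\top+\operatorname{diag}(\psi)$. The *regret* of a predictive density $\hat q$ is
$$\operatorname{Reg}(\hat q,\Sigma)=\frac1p\Big[\mathbb E\,D_{KL}\big(\mathcal N(0,\Sigma)\,\|\,\hat q\big)-\min_{\Gamma\in\mathcal N_m}D(\Sigma\|\Gamma)\Big].$$
A covariance estimate $\hat\Sigma$ is identified with the density $\mathcal N(0,\hat\Sigma)$. Estimators may be randomized.

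We begin with a limit that applies to every method.

**Theorem 2.1.** *Let $m\ge3$ and $p\ge mn$. For every predictive density $\hat q$,*
$$\sup_{\Sigma\in\mathcal N_m}\operatorname{Reg}(\hat q,\Sigma)\ \ge\ \frac{\log m}{n}\left(1-\frac4{(\log m)^{1/4}}-\frac2n\right).$$

**Theorem 2.2.** *Let $n\ge6$ and $\Lambda=\log m+\frac12\log(1+4mn/p)+2$. There is a predictor $\hat q$, always a mixture of centered Gaussians, such that for every $\Sigma\succ0$,*
$$\operatorname{Reg}(\hat q,\Sigma)\le\frac{(\sqrt\Lambda+2)^2}{n-5}.$$

The proofs are in Sec. A.2 and A.3. For $p\ge mn$ we have $\Lambda\le\log m+3$, so the bounds agree to first order as $m,n\to\infty$. Misspecification is then free, and no bound on eigenvalues or signal-to-noise ratios is needed.

## 3 Lower bounds for factor models

The covariance estimate of [1, Sec. B.3] belongs to $\mathcal F_m$. In the notation of that paper, with factors scaled to unit variance, it has unit diagonal and loadings $B_{j,i}/(1+r_i)$, where $B_{j,i}=R_{j,i}/(1-R_{j,i}^2)$. The remaining diagonal part is positive because $\sum_jB_{j,i}^2\le r_i+r_i^2$. Our next results therefore apply to it, however its objective is optimized.

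For $1\le S\le\infty$, let $\mathcal C_S$ be the set of $\Sigma\succ0$ with $1-\operatorname{corr}(X_i,X_j)^2\ge1/S$ for all $i\ne j$. Define $r_n(\kappa)$ as the positive solution of
$$2r-1+e^{-2r}=2\kappa/n. \tag{1}$$
It is increasing and concave in $\kappa$, vanishes at $\kappa=0$, and satisfies
$$\max\{\sqrt{\kappa/n},\ \kappa/n\}\le r_n(\kappa)\le\sqrt{\kappa/n}+\kappa/n .$$

**Theorem 3.1.** *Let $K=\min\{p/m,\ \log S\}$ and $1\le n\le K$. Every estimator with values in $\mathcal F_m$ satisfies*
$$\sup_{\Sigma\in\mathcal C_S}\operatorname{Reg}(\hat\Sigma,\Sigma)\ge(1-o(1))\,r_n(\log K),$$
*where $o(1)\to0$ as $K\to\infty$, uniformly in the other parameters.*

The proof is in Sec. A.4. The result may be surprising for $m=1$, since there is then no structure to recover. In our example, many small groups of near-duplicate variables compete for one factor. The likelihood rewards a factor placed on such a group so heavily that any good model must choose one. That choice determines how well all the other variables are predicted, and there are too many groups to identify the best.

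Even for well-behaved data, $m$-factor estimates cannot achieve the $1/n$ rate of Thm. 2.2.

**Theorem 3.2.** *If $p\ge10m$ and $S\ge2$, every estimator with values in $\mathcal F_m$ satisfies*
$$\sup_{\Sigma\in\mathcal C_S}\operatorname{Reg}(\hat\Sigma,\Sigma)\ge\frac1{100\sqrt n}.$$

The proof is in Sec. A.5.

## 4 Learning the latent factor model

**Objective** An NGLF precision matrix is a sum $\Theta=\sum_e\Theta^e$ over pairs $e=\{i,j\}$, with $\Theta^e\succeq0$ supported on the rows and columns in $e$. Maximum likelihood controls the sum of the empirical pair terms. We control a slightly stronger norm, which discourages a fit that rests on a few pairs.

For $p\ge2$ and $n\ge10$, set
$$H=\min\{p,\ mn\log(4Sn)\},\qquad\kappa=\log H+\log\log H+6,\qquad N=n-2,$$
$$t=2r_N(\kappa),\qquad q=\tfrac N2(1-e^{-t}),\qquad q'=\tfrac q{q-1},\qquad c=e^t\Big(\tbinom p2\big/(8H)\Big)^{1/q}.$$
Let $\hat C=N^{-1}\sum_{u=1}^nx^ux^{u\top}$. We return $\hat\Sigma=\hat\Theta^{-1}$, where $\hat\Theta$ and its pair decomposition solve
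$$\max\ \log\det\Theta\quad\text{subject to}\quad\Theta^{-1}\in\mathcal N_m,\qquad\big\|(\operatorname{tr}\Theta^e\hat C)_e\big\|_{q'}\le p/c. \tag{2}$$

**Theorem 4.1.** *For $p\ge2$, $n\ge10$ and every $\Sigma\in\mathcal C_S$, this estimator satisfies*
$$\operatorname{Reg}(\hat\Sigma,\Sigma)\le r_{n-2}(\kappa)+3/n.$$

The proof is in Sec. A.6. The sample bound in the introduction follows from $H\le mn\log(4Sn)$.

**Asymptotics** Since $\mathcal N_m\subseteq\mathcal F_m$, Thms. 3.1 and 4.1 and the concavity of $r_n$ give the exact leading term.

**Corollary 4.2.** *Let $R$ be the minimax regret over $\mathcal C_S$ among estimators with values in $\mathcal N_m$, or among those with values in $\mathcal F_m$. Let $n\to\infty$.*

*(a) If $S=\infty$, $n\le p/m$ and $\log m=o(\log p)$, then $R=(1+o(1))\,r_n(\log p)$.*

*(b) If $K=\min\{p/m,\log S\}$ and $\log(mn)=o(\log K)$, then $R=(1+o(1))\,r_n(\log K)$.*

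In case (a), $R\sim\sqrt{\log p/n}$ when $\log p\ll n$, and $R\sim\log p/n$ when $\log p\gg n$.

## 5 Related work

The closest upper bound we know is due to Soloff, Guntuboyina and Jordan [3]. They obtain the rate $\sqrt{\log p/n}$ for precision matrices with non-positive off-diagonal entries, a class with order $p^2$ parameters. Such matrices are sums of pair terms [4], and the same property underlies Eq. 2. Thm. 4.1 gives the sharp constant for our class and replaces $p$ by $H$. Thm. 3.1 shows that $\log p$ is unavoidable for a class with only $2p$ parameters.

A gap between $1/\epsilon$ and $1/\epsilon^2$ sample complexity under misspecification is known for fully observed trees [5, 6]. There each variable chooses among $p$ parents, so a factor $\log p$ is expected. Devijver and Gallopin [7] select block-diagonal covariances, with Hellinger loss and bounded eigenvalues.

Gaussian samples form a random projection of the variables, so Thm. 4.1 is related to dimension reduction for clustering. For $k$-means, $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions suffice for any number of points [8]. Thm. 3.1 shows that fitting NGLF models by likelihood has no such unconditional guarantee.

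Thm. 2.2 uses progressive mixtures [9, 10], applied to Bayesian networks in [11], and bits-back coding [12]. Its new step is a prior on the weights that works at every signal-to-noise ratio. Thm. 2.1 uses a soft covering argument that goes back to Wyner [13]. The stationarity equations and eigenvector argument in Sec. A.1 are classical in factor analysis [14].

## 6 Conclusion

Under misspecification, adding variables can increase the worst-case regret of every $m$-factor estimate, although a mixture can still match the best NGLF model at a rate free of $p$. These worst-case statements do not contradict the experiments of [1], and they assume that the estimate and the benchmark have the same number of factors.

Three gaps remain. For fixed $S\ge2$, $p\ge10m$ and $n\ge\log m$, our bounds differ by a factor of order $\sqrt{\log(mn)}$. We do not find the sharp constant in Cor. 4.2 when $m$ is a power of $p$. We also do not know which of these rates can be reached in polynomial time.

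## A Proofs

### A.1 Two lemmas

The sublevel sets of $D(\Sigma\|\cdot)$ are compact in the positive definite cone, and $\mathcal N_m$ is closed in that cone. Hence a minimizer $\Gamma\in\mathcal N_m$ exists.

In a block $B$ of $\Gamma$, put $s_i=\lambda_i^2/\psi_i\in[0,\infty]$. Positive definiteness allows at most one $\psi_i$ in the block to vanish. Choose an index $a$ with the largest $s_i$ and call it the *anchor*. For $i\in B\setminus\{a\}$, let $d_i^2=\operatorname{Var}_\Sigma(X_i\mid X_a)$.

**Lemma A.1.** *In each block of the minimizer, with norms computed under $\Sigma$:*

*(i) $\Gamma_{ii}=\Sigma_{ii}$ and $\operatorname{tr}(\Gamma_B^{-1}\Sigma_B)=|B|$;*

*(ii) $\|\lambda_jX_i-\lambda_iX_j\|\le|\lambda_j|\sqrt{\psi_i}+|\lambda_i|\sqrt{\psi_j}$;*

*(iii) $d_i^2\le4\psi_i$ for $i\ne a$.*

*Proof.* The loss separates over blocks, so we drop the subscript $B$. Let $G=\Gamma^{-1}-\Gamma^{-1}\Sigma\Gamma^{-1}$. Stationarity gives $G\lambda=0$ and $\psi_iG_{ii}=0$. Therefore $\Gamma-\Sigma=\Gamma G\Gamma=\Psi G\Psi$ has zero diagonal, and $\operatorname{tr}(\Gamma G)=0$. This proves (i).

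Let $Y=\Psi\Gamma^{-1}X=X-\lambda(\lambda^\top\Gamma^{-1}X)$. Then $\|Y_i\|^2=\psi_i^2(\Gamma^{-1})_{ii}\le\psi_i$. Since $\lambda_jX_i-\lambda_iX_j=\lambda_jY_i-\lambda_iY_j$, we get (ii).

If $\lambda_a\ne0$, divide (ii) with $j=a$ by $|\lambda_a|$ and use $s_i\le s_a$ to get (iii). Otherwise all loadings vanish, and (iii) follows from (i). ∎

**Lemma A.2.** *If $\Sigma$ is block diagonal, then $\inf_{\Gamma\in\mathcal F_m}\ell(\Sigma,\Gamma)$ is unchanged when $\Gamma$ is required to have the same blocks, with the $m$ factors divided among them.*

*Proof.* By continuity we may take $\Psi\succ0$. Whitening by $\Psi$ turns $\Gamma$ into $I+P$, with $P\succeq0$ of rank at most $m$. It turns $\Sigma$ into a block diagonal matrix, which has an eigenbasis whose vectors each lie in one block. By von Neumann's trace inequality, among matrices $P$ with a given spectrum the loss is minimized by one that is diagonal in this basis. ∎

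### A.2 Proof of Thm. 2.1

Let $L=\log m$, $j=\lceil nL^{-1/4}\rceil$ and $C=L/(n+j)$, and define $s$ by $\frac12\log(1+s)=C$. Draw parents $\pi_i$ independently and uniformly from $\{1,\dots,m\}$. Set $X_i=\sqrt s\,Z_{\pi_i}+\xi_i$, with all $Z$'s and $\xi$'s independent standard normal.

Superscripts index samples. Let $I_u=I(\pi_1;X_1^{1:u}\mid Z^{1:u})$. This sequence is concave because the samples are independent and identically distributed given $\pi_1$. Also $I_u\le uC$.

Conditioning on $Z$ makes the variables independent, so
$$h(X^{n+1}\mid X^{1:n})\ge h(X^{n+1}\mid X^{1:n},Z^{1:n+1})=\tfrac p2\log2\pi e+p(I_{n+1}-I_n).$$
By concavity of the logarithm, $h(X\mid\pi)\le\frac p2\log2\pi e+\frac m2\log(1+sp/m)$. The Bayes regret is at least the difference of these entropies divided by $p$. Since $p/m\ge n$, it is at least
$$I_{n+1}-I_n-\frac{\log(1+ns)}{2n}. \tag{3}$$

For the first $n+j$ samples of $X_1$, let $\iota_b$ be the log-likelihood ratio of parent $b$ against independent $\mathcal N(0,1+s)$ draws. Then $\iota_{\pi_1}$ has mean $L$ and variance $(n+j)s/(1+s)\le2L$. For $b\neq\pi_1$, the conditional mean of $e^{\iota_b}$ given $\pi_1$, $X_1$ and $Z_{\pi_1}$ is one. Jensen's inequality gives
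$$L-I_{n+j}=\mathbb E\log\Big(\frac1m\sum_be^{\iota_b}\Big)\le\mathbb E\log(1+e^{\iota_{\pi_1}-L})\le\log2+\sqrt{L/2}.$$
Hence
$$I_{n+1}-I_n\ge\frac{I_{n+j}-I_n}j\ge C-\frac{1.41L^{3/4}}n,\qquad C\ge\frac Ln\Big(1-L^{-1/4}-\frac1n\Big).$$
Finally, $1+ns\le(1+s)(1+2nC)$, so the last term of Eq. 3 is at most $L/n^2+\sqrt{2L}/(2n)$. Collecting terms proves the theorem. ∎

### A.3 Proof of Thm. 2.2

Split the samples as $n=n_1+n_2$, with $n_1\ge5$.

**Candidate densities** A *layout* chooses at most $m$ anchors and attaches every other variable to one of them. There are at most $(2m)^p$ layouts. Given a layout and a weight $w_i$ for each non-anchor, define
$$Z_a=\sum_{i\text{ attached to }a}w_iX_i+\zeta_a,$$
with independent standard normal $\zeta_a$. Consider the Bayesian network in which $X_a$ has no parents, $Z_a$ has parent $X_a$, and each attached $X_i$ has parents $X_a,Z_a$.

Simulate the $\zeta_a$ for the first $n_1$ samples and fit this network by least squares. At a node with $d\le2$ parents, estimate the variance by
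$$\hat v=\frac{n_1-1}{(n_1-d-1)(n_1-d-2)}\,\mathrm{RSS}.$$
The candidate density is the $X$-marginal of the fitted network.

Let $v$ be the true residual variance at that node. The mean squared prediction error is $v(n_1-1)/(n_1-d-1)$, and $\mathrm{RSS}/v\sim\chi^2_{n_1-d}$ is independent of the prediction error. The expected excess log loss is therefore
$$\tfrac12\mathbb E\log\frac{\hat v}v\le\tfrac12\log\frac{(n_1-1)(n_1-d)}{(n_1-d-1)(n_1-d-2)}\le\frac2{n_1-4}.$$
There are at most $2p$ nodes. By data processing, the candidate's expected divergence from $\mathcal N(0,\Sigma)$ is at most $4p/(n_1-4)$ plus the divergence from the law of $(X,Z)$ to any law that factorizes on the network.

**Good weights** Use the layout of the minimizer $\Gamma$. In a block with $\psi_a>0$, put $A=1+\sum_is_i$ and $u_i=\lambda_i/(\psi_i\sqrt A)$. Under $\Gamma$, the variable $(u\cdot X_B+\zeta_a)/\sqrt A$ has the same joint law with $X$ as the latent factor. If $\psi_a=0$, put $u=0$.

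In both cases the following comparison law factorizes on the network, for any constants $\beta_a$:
$$X\sim\mathcal N(0,\Gamma),\qquad Z_a=\sum_{i\ne a}u_iX_i+\beta_aX_a+\zeta_a.$$
With the best $\beta_a$, the divergence to it is
$$D(\Sigma\|\Gamma)+\frac12\sum_a\operatorname{Var}_\Sigma\Big(\sum_{i\neq a}(w_i-u_i)X_i\ \Big|\ X_a\Big).$$

Let $\tau=1/n_2$, and let $\rho$ make the weights independent with $w_i\sim\mathcal N(u_i,\tau/d_i^2)$. The second term then has mean at most $p\tau/2$. By Lemma A.1(iii), $\sum_iu_i^2d_i^2\le4m$, where the sum is over all non-anchors.

**The prior** Let $\hat d_i^2\sim d_i^2\chi^2_{n_1-1}/(n_1-1)$ be the usual residual variance estimate from the first $n_1$ samples. Put $\tau'=\tau+4m/p$, and let the prior $\Pi$ make the weights independent with $w_i\sim\mathcal N(0,\tau'/\hat d_i^2)$.

Each non-anchor contributes at most
$$\frac12\Big[\frac{\tau+u_i^2d_i^2}{\tau'}-1+\log\frac{\tau'}\tau+\log2\Big]$$
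to $\mathbb E\,D_{KL}(\rho\|\Pi)$. Since $\tau/\tau'-1+\log(\tau'/\tau)\ge0$, we may bound the number of terms by $p$. This gives
$$\mathbb E\,D_{KL}(\rho\|\Pi)\le\tfrac p2\left[\log(1+4mn/p)+\log2\right].$$

**The mixture** Put a uniform prior on layouts, the prior $\Pi$ on weights, and their own law on the simulated $\zeta$'s. Let $\hat q$ be the average of the $n_2$ successive Bayes predictive densities along the remaining samples.

By convexity and the chain rule, its risk is at most $1/n_2$ times the divergence from $n_2$ true samples to the joint mixture. That divergence is at most $p\log(2m)+D_{KL}(\rho\|\Pi)$ plus $n_2$ times the average candidate divergence under $\rho$. Combining our bounds gives
$$\operatorname{Reg}(\hat q,\Sigma)\le\frac4{n_1-4}+\frac\Lambda{n_2}.$$
Take $n_1=4+\lceil\alpha(n-5)\rceil$ with $\alpha=2/(2+\sqrt\Lambda)$. Then $n_2>(1-\alpha)(n-5)$, and the theorem follows. ∎

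### A.4 Proof of Thm. 3.1

**Construction** Assume that $K$ is large, and set
$$k=\lfloor p/m\rfloor,\qquad J=\lfloor K/\log^2K\rfloor,\qquad g=1+\lceil18k\log K/K\rceil,\qquad f=k-Jg,$$
$$u=(\log J)^{2/3},\qquad\kappa=\log J-2u,\qquad t=2r_n(\kappa),\qquad v=e^{-t},$$
$$\varepsilon=e^{-K/6},\qquad M=\varepsilon^{-2},\qquad\sigma=2\sqrt v/K.$$
Since $1\le n\le K$, we have $K^{-1/2}\le t\le1+2\log K$. Consequently $\varepsilon\le\sigma/2$, $Jg=o(k)$ and $g=o(kt)$.

A *module* has $k$ variables $X_i=MU+Y_i$. They form $J$ groups of size $g$, together with $f$ free variables:
$$Y_i=\sqrt{v_j}\,\eta_j+\varepsilon\xi_i\quad\text{in group }j,\qquad Y_i=\sigma\xi_i\quad\text{if }i\text{ is free}.$$
Here $U$, the $\eta_j$ and the $\xi_i$ are independent standard normal, and $\mathbf v=(v_j)\in[v,1]^J$. The module's covariance is affine in $\mathbf v$.

Use $m$ independent modules, and let any leftover variables be independent standard normal. In each module, independently choose $j^*$ uniformly. Set $v_{j^*}=v$ and all other $v_j=1$.

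For nonzero centered variables, let $\rho(X,X')=M\sqrt{1-\operatorname{corr}(X,X')^2}$. This is $M$ times the sine of the angle between two lines, so it obeys the triangle inequality. Since $\|Y_i\|^2\le2$, expanding the Gram determinant gives
$$(1-1/K)\,\|Y_i-Y_l\|\le\rho(X_i,X_l)\le\|Y_i-Y_l\|. \tag{4}$$
In particular, distinct variables are at distance at least $\varepsilon$. Thus $1-\operatorname{corr}^2\ge\varepsilon^6=e^{-K}$, and our covariances lie in $\mathcal C_S$.

**The best single factor** Let $L(\mathbf v)$ be the least value of $\ell$ for a module among one-factor models. Using $X_a$ itself as the factor gives
$$L(\mathbf v)\le\log(2M)+\sum_{i\ne a}\log\|Y_i-Y_a\|. \tag{5}$$
For the true $\mathbf v$, take $a$ in group $j^*$ to obtain
$$L(\mathbf v)\le\log(2M)+(g-1)\log(2\varepsilon)+\frac{(J-1)g}2\log2+\frac f2\log v+\frac{3k}{K^2}. \tag{6}$$

For a lower bound, fix any $\mathbf v\in[v,1]^J$ and any one-factor model. By continuity assume that its noise variances are positive. Draw $X$ from the module, and draw $Z$ from the model's posterior given $X$.

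Writing the model's density as its joint density divided by its posterior shows that its cross-entropy is at least $I(X;Z)+\sum_ih(X_i\mid Z)$. For any $a$, this is at least $h(X_a)+\sum_{i\ne a}h(X_i\mid Z)$. Since $\|X_i\|\ge M$,
$$\ell\ge\log M+\sum_{i\ne a}\log\rho(X_i,Z).$$
Choose $X_a$ nearest to $Z$. Then $\rho(X_i,Z)\ge\rho(X_i,X_a)/2$ for every $i$.

First suppose that $a$ lies in a group $j$ and $\rho(X_a,Z)\le\sigma/2$. By Eq. 4, the distance to $Z$ is at least

- $\varepsilon/2$ for the other members of group $j$;
- $(1-2/K)\sqrt{2v}$ for members of other groups;
- $(1-2/K)\sqrt{v_j}$ for free variables.

Therefore
$$\ell\ge\log M+(g-1)\log\frac\varepsilon2+\frac{(J-1)g}2\log(2v)+\frac f2\log\min_jv_j+k\log\Big(1-\frac2K\Big). \tag{7}$$

Otherwise, either $\rho(X_a,Z)>\sigma/2$, or $a$ is free and so lies at distance at least $\sigma$ from every other variable. In both cases $\rho(X_i,Z)\ge\sigma/2$ for all $i\neq a$. Hence
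$$\ell\ge\log M+k\log(\sigma/2)\ge\log M+k\log2-3k\log K.$$
This is at least the right side of Eq. 7, because $(g-1)\log(1/\varepsilon)\ge3k\log K$. So Eq. 7 is always a lower bound on $L(\mathbf v)$.

**One factor per module** For any $\mathbf v$, a module with no factor has loss at least $k\log M$. Eq. 5 gives $L(\mathbf v)\le\log M+k\log2$. The module's covariance dominates $M^2\mathbf 1\mathbf 1^\top+\varepsilon^2I$, so every model has loss at least $\log M+(k-1)\log\varepsilon$.

Since $M=\varepsilon^{-2}$, removing a module's only factor costs more than any number of extra factors can save in another module. Leftover variables gain nothing from a factor. By Lemma A.2, the least loss over $\mathcal F_m$ is obtained by giving one factor to each module. The resulting model lies in $\mathcal N_m$.

**The group cannot be identified** Because $\ell$ is affine in $\Sigma$, the posterior expected loss of an estimate equals its loss under the posterior mean covariance. In each module, that covariance has parameters
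$$\bar v_j=1-(1-v)P_j,\qquad P_j=\Pr(j^*=j\mid\text{data}).$$
The Bayes regret is therefore at least $(m/p)\,\mathbb E[L(\bar{\mathbf v})-L(\mathbf v)]$. Concavity gives $\log\bar v_j\ge-tP_j$. By Eqs. 6 and 7,
$$\mathbb E[L(\bar{\mathbf v})-L(\mathbf v)]\ge\frac{ft}2\Big(1-\mathbb E\max_jP_j\Big)-\frac{Jgt}2-g\log4-O(k/K). \tag{8}$$

The quantity $\mathbb E\max_jP_j$ is the best probability of guessing $j^*$. It can only increase if we reveal all samples of the $\sqrt{v_j}\eta_j$. For these samples, the log-likelihood ratio of hypothesis $j$ against the law with all variances one is distributed, under hypothesis $j$, as
$$nt/2-(1-v)\chi_n^2/2.$$
By Eq. 1 its mean is $\kappa$. Its variance is $n(1-v)^2/2\le2\kappa$, where we used
$$(1-e^{-t})^2\le2(t-1+e^{-t}). \tag{9}$$

Split the event of a correct guess according to whether this ratio exceeds $\log J-u$. Chebyshev's inequality bounds the first part, and a change of measure bounds the second. We obtain
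$$\mathbb E\max_jP_j\le2\kappa/u^2+e^{-u}=o(1).$$
The right side of Eq. 8 is thus $(1-o(1))kt/2$. Since $mk/p\to1$ and $\kappa=(1-o(1))\log K$, the theorem follows. ∎

### A.5 Proof of Thm. 3.2

Let $k=\lfloor p/(2m)\rfloor\ge5$ and $\delta=1/(3\sqrt n)$. Use $2m$ independent blocks of size $k$ with covariances $I+s\mathbf 1\mathbf 1^\top$, and make leftover variables independent. Pair the blocks. In each pair, independently assign $s=1+\delta$ and $s=1-\delta$ in random order. These covariances lie in $\mathcal C_2$.

The least divergence from a block to a diagonal covariance is its total correlation,
$$T(s)=\tfrac12[k\log(1+s)-\log(1+ks)].$$
This function is increasing, with $T'\ge k/8$ on $[2/3,1]$. Some NGLF model has divergence $mT(1-\delta)$.

Let $\bar\Sigma$ be the posterior mean. Its parameters in a pair are $1\pm\delta|2P-1|$, where $P$ is the posterior probability of one order. In the block diagonal models of Lemma A.2, at least $m$ blocks receive no factor. Thus $D(\bar\Sigma\|\hat\Sigma)$ is at least the sum over pairs of $T(1-\delta|2P-1|)$. Also $\mathbb E\log\det\bar\Sigma\ge\mathbb E\log\det\Sigma$. The Bayes regret is therefore at least
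$$\frac mp\cdot\frac{k\delta}8\,\big(1-\mathbb E|2P-1|\big).$$

Here $\mathbb E|2P-1|$ is the total variation distance between the two orders, given $n$ samples. Their divergence is $n(x-1)^2/(2x)$ with $x=\frac{1+k(1+\delta)}{1+k(1-\delta)}$, which is at most $2n\delta^2/(1-\delta^2)\le1/4$. Pinsker's inequality bounds the distance by $0.36$. Since $mk\ge5p/12$, the regret is at least $1/(100\sqrt n)$. ∎

### A.6 Proof of Thm. 4.1

We have $N\ge8$ and $\kappa\ge2$. From $t\ge2\sqrt{\kappa/N}$ and $1-e^{-t}\ge t/(1+t)$ we get $q\ge2$. Eq. 9 gives $q\le\sqrt{N\kappa}$.

Every $2\times2$ principal submatrix of $\hat C$ is almost surely positive definite. The constraint in Eq. 2 therefore bounds each $\Theta^e$, and the maximum is attained by compactness.

**One pair** Let $y_e$ be the least number with $\Sigma_e\preceq y_e\hat C_e$, where the subscript denotes the principal submatrix. We claim that
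$$\mathbb E\,y_e^q\le2(1+3\sqrt\kappa)\,e^{qt-\kappa}\le\frac{e^{qt}}{8H}. \tag{10}$$

The variable $N/y_e$ is the smaller eigenvalue of a standard $2\times2$ Wishart matrix with $n$ degrees of freedom. The unordered eigenvalues have density proportional to $(ab)^{(n-3)/2}e^{-(a+b)/2}|a-b|$ [15, Sec. 3.2].

Let $\nu=n-1$. Take independent $V,V'\sim\chi^2_\nu$, and let $V''\sim\chi^2_{\nu-2q}$ be independent of $V'$. Then
$$\mathbb E\,y_e^q\le\frac{2\,\mathbb E[(N/V)^q|V-V'|]}{\mathbb E|V-V'|}=2\,\mathbb E(N/V)^q\,\frac{\mathbb E|V''-V'|}{\mathbb E|V-V'|}.$$
Coupling $V''\le V$ gives $\mathbb E|V''-V'|\le2q+\mathbb E|V-V'|$. The difference $V-V'$ has second moment $4\nu$ and fourth moment at most $144\nu^2$. Hölder's inequality then gives $\mathbb E|V-V'|\ge\frac23\sqrt\nu$. So the last ratio is at most $1+3\sqrt\kappa$.

The digamma function at $x$ exceeds $\log(x-\frac12)$. Applying this to the formula for negative moments of $\chi^2_\nu$ gives
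$$\log\mathbb E(N/V)^q\le-\int_0^q\log(1-2z/N)\,dz=qt-\kappa.$$
This proves the first inequality in Eq. 10. The second follows from the definition of $\kappa$.

We have $\operatorname{tr}(\hat\Theta^e\Sigma)\le y_e\operatorname{tr}(\hat\Theta^e\hat C)$. Hölder's inequality, Eq. 2 and Eq. 10 now imply
$$\mathbb E\operatorname{tr}(\hat\Theta\Sigma)\le(p/c)\,\mathbb E\|y\|_q\le p. \tag{11}$$

**A comparison model with small pair terms** For a block with positive $\psi_i$, put $A=1+\sum_is_i$. Lagrange's identity gives
$$x^\top\Gamma_B^{-1}x=\sum_i\frac{x_i^2}{A\psi_i}+\sum_{i<j}\frac{(\lambda_jx_i-\lambda_ix_j)^2}{A\psi_i\psi_j}. \tag{12}$$
If $\psi_a=0$, use instead $x_a^2/\lambda_a^2+\sum_{i\ne a}(x_i-\lambda_ix_a/\lambda_a)^2/\psi_i$. Spread each one-variable term equally over the $p-1$ pairs containing that variable. This defines a pair decomposition. Write $w_e=\operatorname{tr}(\Theta^e\Sigma)$ for its terms.

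Let $\Gamma$ be the minimizer for $\Sigma$. We construct $\Gamma'\in\mathcal N_m$ whose decomposition satisfies
$$\log\det\Gamma'\le\log\det\Gamma+\frac{2p}n,\qquad\sum_ew_e\le p,\qquad\max_ew_e\le\frac{16H}p. \tag{13}$$
Put $b=\lfloor p/(mn\log(4Sn))\rfloor$.

If $b\le1$, take $\Gamma'=\Gamma$. By Lemma A.1, one-variable terms have mean at most 1 and two-variable terms have mean at most 2. Thus $w_e\le4$, and Eq. 13 holds because $H\ge p/2$.

Now let $b\ge2$. Lemma A.1 and $\Sigma\in\mathcal C_S$ give $1+s_i=\Sigma_{ii}/\psi_i\le4S$ for every non-anchor. We will also use
$$\det\Gamma_B\ge\Gamma_{aa}\prod_{i\ne a}\psi_i.$$
In each block, let $\theta$ be the $b$-th largest $s_i$, or zero if $|B|<b$.

*Case $\theta<1/n$.* Replace $\Gamma_B$ by its diagonal. The trace term remains $|B|$. The log determinant increases by at most
$$\sum_{i\ne a}\log(1+s_i)\le b\log(4S)+|B|/n.$$

*Case $\theta\ge1/n$.* Keep $\lambda$, and raise the noise variances to $\psi_i'$ so that $s_i'=\min\{s_i,\theta\}$. This increases $\Gamma_B$ in the positive semidefinite order, so the trace term does not increase.

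Fewer than $b$ variances change, and those of non-anchors grow by a factor of at most $4Sn$. With $A'=1+\sum_is_i'$, we also have $\psi_a'A'=\lambda_a^2A'/\theta\le\Gamma_{aa}(n+|B|)$. Since $\det\Gamma'_B=A'\prod_i\psi_i'$, the log determinant increases by at most $b\log(4Sn)+|B|/n$.

Finally, $A'\ge b\theta$. By Lemma A.1(ii), each two-variable term in Eq. 12 now has mean at most $2(s_i'+s_j')/A'\le4/b$.

In both cases, one-variable terms have mean at most 1. Therefore
$$w_e\le\frac4b+\frac2{p-1}\le\frac8b\le\frac{16H}p.$$
Summing the changes in log determinant over at most $m$ blocks proves Eq. 13.

**Comparison** Let $\hat w_e$ be the pair terms of $\Gamma'^{-1}$ evaluated at $\hat C$. Each is a non-negative combination of variables distributed as $\chi_n^2/N$, with total coefficient $w_e$. Since $q'\le2$, Minkowski's inequality gives
$$(\mathbb E\hat w_e^{q'})^{1/q'}\le\frac{n+1}N\,w_e.$$
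Together with Eq. 13, this yields
$$\frac cp\,\mathbb E\|\hat w\|_{q'}\le\frac{n+1}N\cdot\frac cp\Big(\frac{16H}p\Big)^{1/q}p^{1/q'}\le\frac{n+1}N\,e^t.$$

The matrix $\frac p{c\|\hat w\|_{q'}}\Gamma'^{-1}$ is feasible in Eq. 2. By optimality of $\hat\Theta$ and Jensen's inequality,
$$\mathbb E\log\det\hat\Sigma\le\log\det\Gamma+\frac{2p}n+p\Big(t+\frac3N\Big).$$
Combining this with Eq. 11 and $\operatorname{tr}(\Gamma^{-1}\Sigma)=p$ gives
$$\operatorname{Reg}(\hat\Sigma,\Sigma)\le\frac t2+\frac1n+\frac3{2N}\le r_{n-2}(\kappa)+\frac3n.\qquad∎$$
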